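\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\boldsymbol{1}}
\allowdisplaybreaks

\title{Sharp Connectivity Conditions for Distributed Gaussian Learning\\
over Time-varying Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed Gaussian learning algorithm of Nedi\'c, Olshevsky and Uribe
converges almost surely if the network is strongly connected over time blocks of
a fixed length. We replace this hypothesis by a necessary and sufficient
condition, valid for arbitrary block lengths and any integrable noise. For $n$
agents and Gaussian noise, the critical block length at time $k$ is
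$(\log k-\frac12\log\log k)/\log(n\cdot n!)$. For $n\ge3$ we then give new local
weights with which the same updates tolerate all block lengths $o(k^{1/(n-1)})$,
and we prove that no local choice of weights tolerates lengths of order
$k^{1/(n-1)}$. We also find the worst-case constant in the $O(1/k)$ bound on the
bias, up to a factor $40n^2$.
\end{abstract}

\section{Introduction}

In non-Bayesian learning \cite{jad12}, agents estimate an unknown parameter by
combining private observations with the beliefs of their neighbors. For Gaussian
beliefs, Nedi\'c, Olshevsky and Uribe \cite{nou} reduced this process to a
recursion on means and precisions, which runs on directed graphs through the
push-sum mechanism \cite{kdg,no15}. Their main theorem, stated with an indication
of proof, gives almost sure convergence when the noise is Gaussian and the graphs
are strongly connected over consecutive blocks of a fixed length $B$. They also
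bound the bias by $O(1/k)$, with a worst-case constant of order $Bn^{2nB}$.

Related work covers more general statistical models \cite{nou17,wu}, asymptotic
efficiency with symmetric links \cite{kmp}, and finite hypothesis sets with
decaying weights \cite{uj} or random graphs \cite{pft}. Fixed block lengths remain
a standard hypothesis on directed networks, see for instance \cite{lsy}. The
results closest to ours concern push-sum averaging of fixed initial values. For
that problem, sufficient conditions that allow logarithmically growing blocks
appear in \cite{ops,rglt}, and exact rates for stationary graph sequences appear
in \cite{gg}. These results do not apply when new observations perturb the
estimates at every step. We are not aware of an earlier necessary and sufficient
condition for the algorithm of \cite{nou}.

We give two such conditions. The first, Theorem~\ref{thm_main}, concerns the
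algorithm exactly as proposed in \cite{nou}. One explicit series, built from the
block lengths and the tail of the noise, decides whether the estimates converge
almost surely on every admissible graph sequence. The same test decides how fast
they approach the centralized estimator. The second, Theorem~\ref{thm_weights},
concerns the best possible weights. A simple change of weights raises the
admissible block length from logarithmic to $o(k^{1/(n-1)})$, and this cannot be
improved even by randomized, data-dependent rules with unlimited memory.

Several of our tools have earlier sources. Bounding a product of stochastic
matrices by following a set that gains one agent per block is classical, see
\cite[Lemma~1]{ops}, and refined estimates that follow the spread of information
are given in \cite{ab}. Chains with backward edges are a familiar cause of slow
mixing, see \cite{ot}. Our series has the form of the tail conditions used for
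weighted averages of independent variables in \cite{jop}. Decaying weights were
studied in \cite{uj} as a model of increasing self-confidence.

Section~\ref{sec_setup} contains the model, the bias bound and the exact
convergence criterion. Section~\ref{sec_weights} treats the choice of weights.
Section~\ref{sec_gauss} specializes to Gaussian noise and compares the thresholds
with \cite{nou,ops,rglt}. Section~\ref{sec_conclusions} lists open questions.

\textbf{Notation}: As in \cite{nou}, agents appear as superscripts and time as a
subscript, and $s_k^i$ is a realization of $S_k^i$. A prime denotes transposition,
$e_i$ is the $i$-th unit vector, and $\one$ is the all-ones vector. We write
$A_{k:t}=A_k\cdots A_t$, where $A_{t-1:t}$ is the identity. Logarithms are
natural.

\section{Problem Setup, Algorithm and Main Results}\label{sec_setup}

There are $n\ge2$ agents. At time $k\ge1$ agent $i$ observes $S_k^i$. The vectors
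$S_k=(S_k^1,\dots,S_k^n)'$ are independent and identically distributed, with
finite means $\theta^i=\E[S_k^i]$. Their coordinates may be dependent and need not
be Gaussian. Agent $i$ uses a Gaussian likelihood model with precision
$\tau^i>0$, and the group seeks the minimizer of
$\sum_i\tau^i(\theta-\theta^i)^2$, namely
\[
\theta^*=\frac1T\sum_{i=1}^n\tau^i\theta^i,\qquad T=\sum_{i=1}^n\tau^i .
\]

Communication at time $k\ge0$ follows a directed graph $\mathcal G_k$. Let
$d_k^j$ be the number of out-neighbors of $j$ other than itself, and let $N_k^j$
consist of $j$ and these out-neighbors. Starting from $\tau_0^i=\tau^i$ and
deterministic guesses $\theta_0^i$, the algorithm of \cite{nou} is
\begin{subequations}\label{alg}
\begin{align}
\tau_{k+1}^i&=\sum_{j=1}^n[A_k]_{ij}\tau_k^j+\tau^i,\\
\theta_{k+1}^i&=\frac{1}{\tau_{k+1}^i}
\Big(\sum_{j=1}^n[A_k]_{ij}\tau_k^j\theta_k^j+\tau^is_{k+1}^i\Big),
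\end{align}
\end{subequations}
with the column stochastic weights
\begin{equation}\label{weights}
[A_k]_{ij}=\begin{cases}1/(d_k^j+1)&\text{if }i\in N_k^j,\\
0&\text{otherwise.}\end{cases}
\end{equation}

Put $s_0=\theta_0$ and define
\[
\hat\theta_k=\frac1{(k+1)T}\sum_{t=0}^k\sum_{j=1}^n\tau^js_t^j,\qquad
z_t=\|s_t-\theta^*\one\|_\infty,\qquad Z=\|S_1-\theta^*\one\|_\infty .
\]
The centralized estimator $\hat\theta_k$ tends to $\theta^*$ almost surely by the
strong law of large numbers. Two facts hold for all column stochastic weights.
First, $\sum_i\tau_k^i=(k+1)T$. Second, $\theta_k^i$ is a convex combination of
$s_k^i$ and the values $\theta_{k-1}^j$, so for every real $c$ and $k\ge1$,
\begin{equation}\label{jump}
\frac{\tau^i}{\tau_k^i}\,|s_k^i-c|\le|\theta_k^i-c|+\max_j|\theta_{k-1}^j-c| .
\end{equation}

Let $b_0,b_1,\dots$ be arbitrary positive integers. Set $k_0=0$ and
$k_{q+1}=k_q+b_q$, and call $I_q=\{k_q,\dots,k_{q+1}-1\}$ the $q$-th
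\emph{block}. The sequence $\{\mathcal G_k\}$ is \emph{$\{b_q\}$-connected} if the
union of its graphs over each block is strongly connected. This is the model of
\cite{ops}, and $b_q\equiv B$ is the $B$-strong connectivity of \cite{nou}. To
avoid boundary cases, we continue the blocks to negative times with length $b_0$,
and take $\mathcal G_k$ complete and $A_k=\one\one'/n$ for $k<0$. This has no
effect on the algorithm. The quantity that governs convergence is
\begin{equation}\label{kappa}
\kappa_k=n^{\,k-k_q}\prod_{l=1}^{n-1}(n+1-l)^{b_{q-l}}\qquad\text{for }k\in I_q .
\end{equation}

We need three auxiliary lemmas. The first rests on the observation that a set of
agents can lose weight only through the agents outside it.

\begin{lemma}\label{lem_entries}
Let $\{\mathcal G_k\}$ be $\{b_q\}$-connected, with the weights in
Eq.~\eqref{weights}. For $q\ge0$ and $t\in I_q$, every entry of
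$A_{t-1:k_{q-n+1}}$ is at least $1/\kappa_t$.
\end{lemma}

\begin{proof}
Fix $i$ and let $r_u=e_i'A_{t-1:u}$ for $u\le t$. The entry $r_u^j$ is the
arithmetic mean of $r_{u+1}$ over $N_u^j$. Suppose that $r_{u+1}\ge a$ on a
nonempty set $U$, and let $m=n+1-|U|$. If $N_u^j$ contains $c\ge1$ members of $U$,
then
\[
r_u^j\ge\frac{ac}{c+m-1}\ge\frac am .
\]
This applies to every $j\in U$, and to every $j$ that has an edge into $U$ at time
$u$. Taking $U=\{i\}$ gives $r_{k_q}^i\ge n^{-(t-k_q)}$.

Now move backward through a whole block of length $b$, starting with the bound $a$
on a proper subset $U$. At some instant of the block an edge enters $U$, and at
that step we add its sender to $U$. Each step costs a factor of at most $m$, both
before and after this addition. At the beginning of the block we therefore have
the bound $am^{-b}$ on a set of size $|U|+1$. Apply this to $I_{q-l}$ with $|U|=l$,
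for $l=1,\dots,n-1$.
\end{proof}

The second lemma is deterministic and holds for any weights. The bound in
\cite{nou} pays once for slow mixing and once more for a small push-sum weight. We
compare the accumulated mixing error directly with that weight, and so pay only
once.

\begin{lemma}\label{lem_path}
Let $\{A_k\}$ be column stochastic, and let $\{I_q\}$ be any division of time into
blocks. Suppose that for $q\ge0$ and $t\in I_q$ all entries of
$A_{t-1:k_{q-n+1}}$ are at least $1/\chi_t>0$. For a nonnegative sequence $u$ let
\[
\Lambda_k(u)=\max_{q\ge0}\sum_{t\in I_q,\ t\le k}\chi_tu_t .
\]
If $k+1\ge2n\Lambda_k(1)$, then the iterates of Eq.~\eqref{alg} satisfy
\begin{equation}\label{path}
\max_i|\theta_k^i-\hat\theta_k|\le\frac{2n\Lambda_k(u)}{k+1},
\qquad\text{where } u_t=\|s_t-\hat\theta_k\one\|_\infty .
\end{equation}
In particular, let $0<\gamma\le1$. If $\{\hat\theta_k\}$ is bounded and
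\begin{equation}\label{blocksum}
\sum_{t\in I_q}\chi_t(1+z_t)=o(k_q^\gamma),
\end{equation}
then $\max_i|\theta_k^i-\hat\theta_k|=o(k^{\gamma-1})$.
\end{lemma}

\begin{proof}
Fix $i$ and $k$, and let $r_t=e_i'A_{k-1:t}$ for $t\le k$. Let $m_t$ and $M_t$ be
the smallest and largest entries of $r_t$, and put $\omega_t=M_t-m_t$. Set $m_t=0$
for $t>k$. Each entry of $r_t$ is a convex combination of entries of $r_{t+1}$, so
$m_t\ge m_{t+1}$ and $M_t\le M_{t+1}$. At negative times $r_t=\phi\one'$ for a
single number $\phi$. Hence $m_t\le\phi\le M_t$ and $|r_t^j-\phi|\le\omega_t$ for
all $t\le k$.

For $t\in I_q$ with $0\le t\le k$, column stochasticity gives
\[
r_{k_{q-n+1}}=m_t\one'+(r_t-m_t\one')A_{t-1:k_{q-n+1}}
\ge\Big(m_t+\frac{\omega_t}{\chi_t}\Big)\one' .
\]
It follows that $\omega_t\le\chi_t(m_{k_{q-n+1}}-m_{k_{q+1}})$. Since
$\omega_k=1$, this shows that $\phi>0$. The differences
$m_{k_{q-n+1}}-m_{k_{q+1}}$ are nonnegative, and their sum over $q\ge0$ telescopes
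to $m_{k_{1-n}}+\dots+m_{k_0}\le n\phi$. Thus, for every nonnegative sequence $u$,
\begin{equation}\label{telescope}
\sum_{t=0}^k\omega_tu_t\le n\phi\,\Lambda_k(u).
\end{equation}

Unrolling Eq.~\eqref{alg} yields $\tau_k^i=\sum_{t=0}^k\sum_jr_t^j\tau^j$ and
$\tau_k^i\theta_k^i=\sum_{t=0}^k\sum_jr_t^j\tau^js_t^j$. By Eq.~\eqref{telescope}
with $u\equiv1$,
\[
\tau_k^i\ge T\phi\,\big(k+1-n\Lambda_k(1)\big)\ge T\phi\,(k+1)/2 .
\]
Since $\sum_{t=0}^k\sum_j\tau^j(s_t^j-\hat\theta_k)=0$, we also have, with $u$ as
in Eq.~\eqref{path},
\[
\tau_k^i\,|\theta_k^i-\hat\theta_k|
=\Big|\sum_{t=0}^k\sum_{j=1}^n(r_t^j-\phi)\tau^j(s_t^j-\hat\theta_k)\Big|
\le Tn\phi\,\Lambda_k(u).
\]
Dividing gives Eq.~\eqref{path}. Finally, only blocks with $k_q\le k$ contribute
to $\Lambda_k$, so Eq.~\eqref{blocksum} implies $\Lambda_k(1+z)=o(k^\gamma)$. The
last claim then follows from $u_t\le z_t+|\hat\theta_k-\theta^*|$.
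\end{proof}

The third lemma shows that an agent can really be left with a share of order
$1/\kappa_k$ of the total precision. For $\rho\in\{0,\dots,n-1\}$, let
$\mathcal K_\rho$ be the union of the blocks $I_q$ with $q\ge n-1$ and
$q\equiv\rho\pmod n$.

\begin{lemma}\label{lem_bad}
For every $\{b_q\}$ and every $\rho$ there is a $\{b_q\}$-connected sequence on
which the weights in Eq.~\eqref{weights} leave agent $n$ with precision
\[
\tau_k^n\le T\Big(\frac{n(k+1)}{\kappa_k}+3\cdot2^n\Big)
\qquad\text{for all }k\in\mathcal K_\rho .
\]
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the graph with $N^j=\{1,\dots,j\}$, and let $\mathcal H$ be
the strongly connected graph with $N^j=\{1,\dots,\min(j+1,n)\}$. In block $I_q$
use $\mathcal H$ exactly once: at the last instant if $q\equiv\rho\pmod n$, and at
the first instant otherwise. Use $\mathcal D$ at all other times. Let $h_t=1$ if
$\mathcal G_t=\mathcal H$, and $h_t=0$ otherwise.

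Define $F_t(m)=\sum_j\binom{j-1}{m-1}\tau_t^j$, so that $F_t(1)=(t+1)T$ and
$F_t(n)=\tau_t^n$. The identity
$\frac1j\sum_{l=1}^j\binom{l-1}{m-1}=\frac1m\binom{j-1}{m-1}$ and Pascal's rule
give, for $2\le m\le n$,
\[
F_{t+1}(m)\le\frac{F_t(m)+h_tF_t(m-1)}{m}+2^nT .
\]
Fix $k\in I_q\subset\mathcal K_\rho$ and let $c=3\cdot2^nT$. For $0\le t\le k$ put
\[
v_t(1)=\frac{t+1}{k+1},\qquad
v_t(m)=\frac{(m-1)!\,\max\{F_t(m)-c,\,0\}}{(k+1)T}\quad(m\ge2).
\]
The shift by $c$ absorbs the additive term, because $c/2+2^nT\le c$ for $m=2$ and
$2c/m+2^nT\le c$ for $m\ge3$. Hence
\[
v_{t+1}(m)\le\frac1m\,v_t(m)+h_t\,\frac{m-1}{m}\,v_t(m-1)\qquad(m\ge2).
\]
As $v_0(m)=0$ for $m\ge2$, all the $v_t(m)$ are at most $1$.

Let $V_t(m)=\max_{l\ge m}v_t(l)$. For $m\ge2$, a step with $\mathcal H$ gives
$V_{t+1}(m)\le V_t(m-1)$, and a step with $\mathcal D$ gives
$V_{t+1}(m)\le V_t(m)/m$. Each of the blocks $I_{q-n+1},\dots,I_{q-1}$ begins with
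$\mathcal H$. We use $m=2,\dots,n$ on these blocks in turn. We then use $m=n$ at
the times $k_q,\dots,k-1$, when the graph is $\mathcal D$. The result is
\[
v_k(n)\le n^{-(k-k_q)}\prod_{l=1}^{n-1}(n+1-l)^{1-b_{q-l}}=\frac{n!}{\kappa_k},
\]
which is the stated bound.
\end{proof}

We can now present the two results of this section. The first identifies the
constant in the bias bound of \cite[Lemma~4]{nou}.

\begin{lemma}\label{lem_bias}
Let $\kappa=n^{B-1}(n!)^B$, and let $\Delta$ be the length of the smallest
interval containing all $\theta^j$ and $\theta_0^j$. On every $B$-strongly
connected sequence, the algorithm in Eqs.~\eqref{alg} and \eqref{weights}
satisfies
\[
\max_i|\E[\theta_k^i]-\theta^*|\le\frac{5n\kappa\Delta}{k+1}
\qquad\text{for all }k\ge0 .
\]
For all $n\ge2$ and $B\ge1$ there is an instance with $\Delta>0$ in which
$\limsup_kk\max_i|\E[\theta_k^i]-\theta^*|\ge\kappa\Delta/(8n)$.
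\end{lemma}

\begin{proof}
The expectations are the iterates produced by the data $s_t^j=\theta^j$, $t\ge1$,
so we work with these data. By Lemma~\ref{lem_entries} we may take
$\chi_t=\kappa_t$ in Lemma~\ref{lem_path}. Within a block, $\kappa_t$ grows
geometrically with ratio $n$ up to $\kappa$. Thus $\Lambda_k(1)\le2\kappa$, while
$u_t\le\Delta$. This gives $|\theta_k^i-\hat\theta_k|\le4n\kappa\Delta/(k+1)$ for
$k+1\ge4n\kappa$. For smaller $k$ the same bound holds because its left side is at
most $\Delta$. Adding $|\hat\theta_k-\theta^*|\le\Delta/(k+1)$ proves the first
claim.

For the second, give agent $n$ precision $T/2$ and mean $\Delta$, give the other
agents mean $0$, and let $\theta_0^j=\theta^j$. Then $\theta^*=\Delta/2$. Use the
sequence of Lemma~\ref{lem_bad}. At the last instant $k$ of a block in
$\mathcal K_\rho$ we have $\kappa_k=\kappa$. At these times the left side of
Eq.~\eqref{jump}, with $i=n$ and $c=\theta^*$, is at least
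$(1-o(1))\kappa\Delta/(4nk)$. One of the two terms on the right is at least half
of this.
\end{proof}

Our main result concerns the property
\begin{equation}\label{property}
\max_i|\theta_k^i-\hat\theta_k|=o(k^{\gamma-1}).
\end{equation}
For $\gamma=1$ it is almost surely equivalent to $\lim_k\theta_k^i=\theta^*$ for
all $i$. For $\gamma=1/2$ it transfers the central limit theorem and the law of
the iterated logarithm from $\hat\theta_k$ to every agent.

\begin{theorem}\label{thm_main}
Let $0<\gamma\le1$ and $0<\E[Z^{1/\gamma}]<\infty$, and let $\{b_q\}$ be
arbitrary. Consider the algorithm in Eqs.~\eqref{alg} and \eqref{weights}, and the
condition
\begin{equation}\label{series}
\sum_{k=1}^\infty\Prob\Big(Z>\frac{\varepsilon k^\gamma}{\kappa_k}\Big)<\infty
\qquad\text{for every }\varepsilon>0 .
\end{equation}
\begin{enumerate}
\item[(1)] If Eq.~\eqref{series} holds, then with probability one
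Eq.~\eqref{property} holds simultaneously on all $\{b_q\}$-connected sequences.
\item[(2)] If Eq.~\eqref{series} fails, then there is a deterministic
$\{b_q\}$-connected sequence on which Eq.~\eqref{property} has probability zero.
\end{enumerate}
In particular, all estimates converge to $\theta^*$ almost surely on every
$\{b_q\}$-connected sequence if and only if Eq.~\eqref{series} holds with
$\gamma=1$.
\end{theorem}

\begin{proof}
Write $a_k=k^\gamma/\kappa_k$.

(1) Since $\Prob(Z>0)>0$, a bounded subsequence of $\{a_k\}$ would make the series
diverge for small $\varepsilon$. Hence $\kappa_k=o(k^\gamma)$. Let $w=k_{q+1}-1$
be the last instant of $I_q$. From $n^{b_q-1}\le\kappa_w$ we get
$b_q=O(\log k_{q+1})$, and so $k_{q+1}/k_q\to1$. Moreover,
$\kappa_{w-l}=n^{-l}\kappa_w$ for $0\le l<b_q$. Therefore
$\sum_{t\in I_q}\kappa_t\le2\kappa_w=o(k_q^\gamma)$.

Fix $\varepsilon>0$. For $q\ge1$ let $\mathcal E_q$ be the event that
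\[
z_{w-l}>\frac{\varepsilon k_{q+1}^\gamma}{\kappa_{w-\lfloor l/2\rfloor}}
\qquad\text{for some }0\le l<b_q .
\]
The $z_t$ with $t\ge1$ have the law of $Z$, and each value of $\lfloor l/2\rfloor$
occurs at most twice. So
$\Prob(\mathcal E_q)\le2\sum_{t\in I_q}\Prob(Z>\varepsilon a_t)$, which is
summable in $q$. By the Borel--Cantelli lemma, almost surely, for all large $q$,
\[
\sum_{t\in I_q}\kappa_tz_t
\le\varepsilon k_{q+1}^\gamma\sum_{l\ge0}n^{-\lceil l/2\rceil}
\le3\varepsilon k_{q+1}^\gamma .
\]
Let $\varepsilon$ tend to zero along a sequence. Almost surely,
Eq.~\eqref{blocksum} holds with $\chi_t=\kappa_t$ and $\{\hat\theta_k\}$ is
bounded. This event does not involve the graphs. Lemmas~\ref{lem_entries}
and~\ref{lem_path} complete the proof of (1).

(2) There is an $\varepsilon>0$ with $\sum_k\Prob(Z>\varepsilon(1+a_k))=\infty$.
Indeed, if $a_k\le1$ infinitely often, any $\varepsilon$ with
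$\Prob(Z>2\varepsilon)>0$ will do. Otherwise take half of a value for which
Eq.~\eqref{series} fails. The sets $\mathcal K_\rho$ cover all but finitely many
times. By a union bound there are a residue $\rho$ and an agent, which we relabel
as $n$, such that
\[
\sum_{k\in\mathcal K_\rho}\Prob\big(|S_k^n-\theta^*|>\varepsilon(1+a_k)\big)=\infty .
\]
These events are independent, so almost surely
\begin{equation}\label{often}
|s_k^n-\theta^*|>\varepsilon(1+a_k)
\qquad\text{for infinitely many }k\in\mathcal K_\rho .
\end{equation}
The moment assumption gives $z_k=o(k^\gamma)$ almost surely, and hence
\[
|\hat\theta_k-\hat\theta_{k-1}|
\le\frac{z_k+|\hat\theta_{k-1}-\theta^*|}{k+1}=o(k^{\gamma-1}).
\]
Run the algorithm on the sequence of Lemma~\ref{lem_bad}, and suppose that
Eq.~\eqref{property} holds. Then Eq.~\eqref{jump} with $c=\hat\theta_{k-1}$ gives,
along $\mathcal K_\rho$,
\[
|s_k^n-\hat\theta_{k-1}|=o(k^{\gamma-1}\tau_k^n)=o(1+a_k).
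\]
Since $\hat\theta_{k-1}\to\theta^*$ almost surely, this contradicts
Eq.~\eqref{often} outside a null set.
\end{proof}

\begin{rem}
For bounded blocks, Eq.~\eqref{series} is equivalent to
$\E[Z^{1/\gamma}]<\infty$. Theorem~\ref{thm_main} therefore contains
\cite[Theorem~5]{nou}, and shows that a first moment suffices there. Because the
null set in part (1) is common to all sequences, the graphs may even be chosen
with knowledge of all the observations.
\end{rem}

\section{Locally Chosen Weights}\label{sec_weights}

It is noted in \cite{nou} that Eq.~\eqref{weights} is only one possible choice of
weights. We now determine how much a better choice can gain.

In a \emph{local rule}, an agent $j$ with $d_k^j>0$ selects a number
$\alpha_k^j\in[0,1]$. It keeps the share $[A_k]_{jj}=1-\alpha_k^j$ and sends the
share $\alpha_k^j/d_k^j$ to each out-neighbor. An agent with $d_k^j=0$ keeps
everything. The estimates still follow Eq.~\eqref{alg}. The choice of $\alpha_k^j$
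may depend on $j$, $k$, $n$, private randomness, the agent's observations and
out-degrees up to time $k$, and the messages it received before time $k$. Messages
may carry any further information known to the sender. As with
Eq.~\eqref{weights}, a sender is told how many agents are listening, but not which
ones.

For $n\ge3$ we propose the following rule. Divide time into \emph{epochs}
$J_p=\{t_p,\dots,t_{p+1}-1\}$, where
\[
t_0=0,\qquad t_{p+1}=t_p+L_p,\qquad L_p=\big\lceil(t_p+1)^{1/(n-1)}\big\rceil .
\]
For $k\in J_p$ set
\begin{equation}\label{rule}
\alpha_k^j=\begin{cases}
1/2&\text{if $k$ is the first instant of $J_p$ with }d_k^j>0,\\
1/(2L_p)&\text{otherwise.}
\end{cases}
\end{equation}
The small shares prevent an agent from being drained. The one large share saves a
factor $L_p$ in the analysis, which is what makes the exponent optimal. The rule
uses $n$, the time, the out-degree and one bit of memory. It needs no extra
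messages and no knowledge of $\{b_q\}$.

We use the following theorem of Baum and Katz \cite{bk}. If $X_1,X_2,\dots$ are
independent and identically distributed with mean $\mu$, and $\E|X_1|^r<\infty$
for some $r>1$, then
\begin{equation}\label{baumkatz}
\sum_{L\ge1}L^{r-2}\,\Prob\big(|X_1+\dots+X_L-L\mu|>L\big)<\infty .
\end{equation}

\begin{theorem}\label{thm_weights}
Let $n\ge3$.
\begin{enumerate}
\item[(1)] Suppose that $b_q=o(k_q^{1/(n-1)})$ and $\E[Z^{n-1}]<\infty$. With the
rule in Eq.~\eqref{rule}, on every $\{b_q\}$-connected sequence,
$\lim_k\theta_k^i=\theta^*$ almost surely for all $i$.
\item[(2)] Suppose that $\{b_q\}$ is nondecreasing, that
$\limsup_qb_q/k_q^{1/(n-1)}>0$, and that the means $\theta^i$ are not all equal.
For every local rule, even one designed for this $\{b_q\}$, there is a
deterministic $\{b_q\}$-connected sequence on which, with probability one, some
estimate does not converge to $\theta^*$.
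\end{enumerate}
\end{theorem}

\begin{proof}
(1) We have $t_{p+1}/t_p\to1$, so the longest block that begins before $t_{p+1}$
has length $o(L_p)$. Hence the number $\nu_p\le L_p$ of blocks contained in $J_p$
tends to infinity. Over any part of one epoch, the product of the self-weights of
an agent is at least $\frac12(1-\frac1{2L_p})^{L_p}\ge\frac14$.

Suppose that $\nu_p\ge1$. Let $r$ be a nonnegative row vector with $r\ge a$ on a
nonempty proper subset $U$, and put $r_u=rA_{t_{p+1}-1:u}$ for
$t_p\le u\le t_{p+1}$. Then $r_u\ge a/4$ on $U$. For $j\notin U$ it follows that
$r_u^j\ge[A_u]_{jj}r_{u+1}^j+\frac a4\sum_{i\in U}[A_u]_{ij}$, and therefore
\[
r_{t_p}^j\ge\frac a{16}\sum_{u\in J_p}\sum_{i\in U}[A_u]_{ij}.
\]
Each of the $\nu_p$ blocks has an edge entering $U$, of weight at least
$1/(2nL_p)$. Some $j\notin U$ is the sender of at least $\nu_p/n$ of these edges.
Thus $r_{t_p}\ge a\nu_p/(32n^2L_p)$ on $U\cup\{j\}$. If $|U|=n-1$, the first
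transmission of the remaining agent sends the share $1/2$ entirely into $U$. In
that case we have the better bound $r_{t_p}\ge(a/32)\one'$.

Choose $p_1\ge n-1$ such that $\nu_p\ge1$ for all $p\ge p_1-n+1$. Let $t\in J_p$
with $p\ge p_1$. The $i$-th entry of $e_i'A_{t-1:t_p}$ is at least $1/4$. Apply
the first bound to the epochs $J_{p-1},\dots,J_{p-n+2}$, and the better bound to
$J_{p-n+1}$. This shows that all entries of $A_{t-1:t_{p-n+1}}$ are at least
$1/\chi_t$, where
\[
\chi_t=128\prod_{l=1}^{n-2}\frac{32n^2L_{p-l}}{\nu_{p-l}}=o\big(L_p^{n-2}\big).
\]

An epoch has length $L$ only if $(L-1)^{n-1}<t_p+1\le L^{n-1}$, so there are at
most $nL^{n-3}$ such epochs. By Eq.~\eqref{baumkatz} with $r=n-1$ and the
Borel--Cantelli lemma, $\sum_{t\in J_p}z_t=O(L_p)$ almost surely. Consequently
\[
\sum_{t\in J_p}\chi_t(1+z_t)=o\big(L_p^{n-1}\big)=o(t_p).
\]
Apply Lemma~\ref{lem_path} with $\gamma=1$, taking $J_0\cup\dots\cup J_{p_1-1}$ as
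the initial block and the remaining epochs as the later blocks. On the initial
block finite values $\chi_t$ exist, since the diagonals are positive and the
product in the lemma contains $A_{-1}$. On the later blocks the values above
remain valid, since extending a product to the right cannot lower its smallest
entry. This proves (1).

(2) Relabel the agents so that the mean of agent $n$ differs from $\theta^*$. We
construct the graphs one block at a time. In block $I_q$:
\begin{itemize}
\item agent $1$ sends to agent $2$ at time $k_q$, and has no out-neighbor
afterwards;
\item each agent $j$ with $2\le j\le n-1$ sends to $j+1$ at one instant
$u_j\in I_q$, and to agent $1$ at all other instants;
\item agent $n$ always sends to agent $1$.
\end{itemize}
The union over the block contains the cycle $1\to2\to\dots\to n\to1$, and the
out-degrees do not depend on the instants $u_j$.

During the block, agent $2$ receives only the message sent at time $k_q$, which
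does not depend on any $u_j$. An agent $j\ge3$ receives only the message sent by
$j-1$ at time $u_{j-1}$. By induction, the behavior of agent $j$ during the block
does not depend on $u_j,\dots,u_{n-1}$. We may therefore choose
$u_2,\dots,u_{n-1}$ in this order, with $u_j$ minimizing the expected precision
$\E[\alpha_u^j\tau_u^j]$ sent by $j$ over $u\in I_q$. In expectation, $j$ then
passes to $j+1$ at most a fraction $1/b_q$ of all that it sends in the block.

By assumption there are $c>0$ and infinitely many $q\ge1$ with
$b_q^{n-1}\ge ck_q$. For such a $q$ write $K=k_q$ and $b=b_q$, and let $K'$ be the
first block boundary with $K'\ge2K$. Let $R(j)$ and $Q(j)$ be the total precision
that agent $j$ receives from and sends to other agents at the times
$K,\dots,K'-1$. Since precisions are nonnegative,
\[
Q(j)\le R(j)+(K'+1)T .
\]
This interval consists of at most $K/b+1$ blocks. Each has length at least $b$ and
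begins before time $2K$. Hence
\[
R(2)\le2KT\Big(\frac Kb+1\Big),\qquad
\E[R(j+1)]\le\frac{\E[Q(j)]}{b}\quad(2\le j\le n-1).
\]
Combining these inequalities gives
\[
\E[R(n)]\le\frac{2TK^2}{b^{n-1}}+n(K'+1)T\le CK',
\]
where $C$ does not depend on $q$. By Fatou's lemma, almost surely $R(n)/K'$ stays
bounded along some infinite subsequence of these $q$.

Let $D_K=\sup_{t\ge K}\max_i|\theta_t^i-\theta^*|$. By Eq.~\eqref{alg}, the
quantity $\tau_t^n(\theta_t^n-\theta^*)$ changes in one step by
$\tau^n(s_{t+1}^n-\theta^*)$, plus the precision received times
$\theta_t^{n-1}-\theta^*$, minus the precision sent times $\theta_t^n-\theta^*$.
Summing over the interval, we obtain
\[
\tau^n\Big|\sum_{t=K+1}^{K'}(s_t^n-\theta^*)\Big|
\le D_K\big(\tau_K^n+\tau_{K'}^n+R(n)+Q(n)\big)
\le D_K\big(3(K'+1)T+2R(n)\big).
\]
By the strong law of large numbers and $K'-K\ge K'/2$, the left side is almost
surely at least $\tau^n|\theta^n-\theta^*|K'/2-o(K')$. Along the subsequence, the
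right side is $O(D_KK')$. Thus $D_K$ does not tend to zero.
\end{proof}

\section{Gaussian Distributions for All Agents}\label{sec_gauss}

We return to the setting of \cite{nou}, where
$S_k^i\sim\mathcal N(\theta^i,1/\tau^i)$. Here the threshold can be located up to
its second-order term.

\begin{corollary}\label{cor_gauss}
For Gaussian observations, Eq.~\eqref{series} is equivalent to
\[
\sum_{k\ge1}\exp\big(-\varepsilon k^{2\gamma}/\kappa_k^2\big)<\infty
\qquad\text{for every }\varepsilon>0 .
\]
If, for some real $\beta$,
\[
b_q=\frac{\gamma\log k_q-\beta\log\log k_q}{\log(n\cdot n!)}+O(1),
\]
then this condition holds if and only if $\beta>1/2$.
\end{corollary}

\begin{proof}
There are constants $c,C>0$ with $ce^{-Cx^2}\le\Prob(Z>x)\le Ce^{-cx^2}$ for all
$x\ge0$, which gives the equivalence. For the stated block lengths,
$b_{q-l}=b_q+O(1)$ when $1\le l<n$. The largest value of $\kappa_k$ on $I_q$ is
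therefore within constant factors of $(n\cdot n!)^{b_q}$, and hence of
$k_q^\gamma(\log k_q)^{-\beta}$. If $\beta>1/2$, the terms of the series decay
faster than any power of $k$. If $\beta\le1/2$, each late block contributes a term
of size at least $k_q^{-C'\varepsilon}$, for a constant $C'$. Since
$k_q=O(q\log q)$, the series diverges for small $\varepsilon$.
\end{proof}

The theorem of \cite{nou} requires $b_q=O(1)$. For noiseless push-sum,
\cite[Proposition~2]{ops} allows blocks of length about $\log k/(2n\log n)$. The
condition of \cite[Proposition~4]{rglt} allows about $\log k/(n\log n)$, under the
additional hypothesis that the push-sum weights return infinitely often above a
fixed level. Both conditions are only sufficient. Since
$\log(n\cdot n!)\le n\log n$, with strict inequality for $n\ge3$, the leading
constant in Corollary~\ref{cor_gauss} with $\gamma=1$ exceeds both for $n\ge3$,
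although noise enters at every step. Moreover, this constant is exact.

The negative part of Theorem~\ref{thm_main} also applies when all agents observe
the same distribution. In that case each agent would be consistent on its own, and
it is communication that destroys almost sure convergence. The two theorems
together measure the cost of the weights in Eq.~\eqref{weights}. With three agents,
for example, these weights can fail on blocks of length $\log k/\log18$, whereas
the rule in Eq.~\eqref{rule} succeeds on all blocks of length $o(\sqrt k)$.

For a fixed block length, the bias constant in \cite{nou} is of order
$(\tau_{\max}/\tau_{\min})Bn^{2nB}$ in the worst case. Lemma~\ref{lem_bias}
replaces it by $5(n\cdot n!)^B\le5n^{nB}$. The new constant does not depend on the
precisions, and it is within a factor $40n^2$ of the best possible for every $B$.

\section{Conclusions}\label{sec_conclusions}

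We characterized the block lengths and noise distributions for which distributed
Gaussian learning converges almost surely on every admissible sequence of directed
graphs. With out-degree weights and Gaussian noise, the critical block length is
logarithmic in time. With the best local weights it is $k^{1/(n-1)}$. Both
thresholds are worst-case statements, so a particular graph sequence may tolerate
longer blocks, and a criterion for individual sequences remains open. The second
threshold concerns estimates of the form in Eq.~\eqref{alg}. It does not restrict
protocols that estimate from a table of every agent's data. It would also be useful
to know whether the optimal exponent can be reached without knowledge of $n$.

\end{document}
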